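\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}

\title{A Global Existence Theorem for Inverse Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Soedjak and Tong reconstruct the obstacle in a quadratic mean-field game (MFG) from the time derivative of the value function at the terminal time. We ask which functions can occur as this measurement, and prove that all bounded functions do, on every time horizon and with no smallness condition. The result holds in every dimension for a class of interaction costs containing all powers $m^\gamma$, $\gamma>0$. In dimensions up to three, it holds for increasing costs of arbitrary growth. The main step is an a priori bound on the obstacle in terms of the measurement, which for power costs is independent of the horizon. We deduce that a generic measurement comes from a finite, odd number of obstacles. For power costs and short horizons, the obstacle is unique and Lipschitz stable without any prior bound on its size.
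\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe equilibria of very large populations through a value function $u$ and a density $m$ \cite{LL}. In models of crowds and traffic, an agent pays an interaction cost $F(m)$ and also a cost $b(x)$, called the obstacle, which is imposed by the environment. The obstacle is rarely known, so one tries to infer it from observations of an equilibrium.

Ren, Soedjak and Tong \cite{RST} designed a policy iteration method for this task and analyzed it for the measurement $g=\partial_tu(\cdot,T)$. Their method has an unusual feature: the linear problem solved at each iteration reproduces $g$ exactly, whatever $g$ is. This suggests a question about the nonlinear problem. \emph{Can this measurement ever contradict the model, or is every function $g$ produced by some obstacle?} The contraction argument in \cite{RST} yields an obstacle when $T$ is below a threshold that depends on $g$ and on all the other data. It does not describe the range of the measurement for any fixed $T$.

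There is a good reason to expect restrictions on $g$. Eliminating $b$ leads to an MFG with interaction cost $F(m(x,t))-F(m(x,T))$. The second term attracts agents to the places where the population ends up. Attractive costs can destroy solvability: on $\mathbb R^d$, a cost $-\sigma m^\gamma$ with $\gamma\ge 2/d$ may admit no classical solution when $\sigma$ and $T$ are large \cite{CG}. The exponent $\gamma=2$ used in the experiments of \cite{RST} lies in this range in every dimension.

We show that the inverse problem has no critical exponent. The repulsive term controls the attractive one, even though the two are evaluated at different times. To see this, we compare the equilibrium with a stationary state of the same unknown obstacle, using a difference of two relative entropies.

Our \emph{contributions} are the following: (1) we prove that every bounded $g$ is attained on every horizon, for power-like costs in all dimensions and for arbitrary increasing costs when $d\le3$; (2) we bound the obstacle in terms of the measurement, uniformly in $T$ for power-like costs; (3) we show that the number of solutions is generically finite and odd, and that for power-like costs and short horizons the limit of the iteration in \cite{RST} is the only solution.

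\section{Preliminaries}

\subsection{The model and its inverse problem}

Let $\bbT^d=\mathbb R^d/\mathbb Z^d$ and $\eps,T>0$. We work with the quadratic Hamiltonian, as in the convergence theory of \cite{RST}:
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tu-\eps\Delta u+\frac12|\nabla u|^2=b(x)+F(m)&\text{in }\bbT^d\times[0,T],\\
\partial_tm-\eps\Delta m-\dv(m\nabla u)=0&\text{in }\bbT^d\times[0,T],\\
u(\cdot,T)=u_T,\quad m(\cdot,0)=m_0&\text{in }\bbT^d.
\end{cases}
\end{equation}
The following assumptions, slightly weaker than those of \cite{RST}, are in force throughout.
\begin{enumerate}
\item[($\cA$-i)] $u_T\in W^2_\infty(\bbT^d)$, and $m_0\in W^2_r(\bbT^d)$ is a positive probability density, where $d+2<r<\infty$.
\item[($\cA$-ii)] $F$ is continuous and nondecreasing on $[0,\infty)$, and locally Lipschitz on $(0,\infty)$.
\end{enumerate}
A solution is a pair $(u,m)$ in the parabolic Sobolev space $W^{2,1}_r$ with $m>0$. Each $b\in L^\infty(\bbT^d)$ has exactly one solution (Proposition~\ref{prop:forward}). As in \cite{RST}, $\partial_tu(\cdot,T)$ is read off from the first equation. This defines the measurement map
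\begin{equation}\label{eq:M}
\cM(b):=\partial_tu(\cdot,T)=-\eps\Delta u_T+\tfrac12|\nabla u_T|^2-b-F(m(\cdot,T))
\end{equation}
on $L^\infty(\bbT^d)$. The inverse problem is the equation $\cM(b)=g$.

Most of the theory of inverse MFGs concerns data already known to come from the model. Liu, Mou and Zhang \cite{LMZ} proved uniqueness from many measurements by linearization. Carleman estimates give stability from a single equilibrium in \cite{ILY,KLL}. On the computational side, \cite{DLOY} used PDE-constrained optimization, \cite{YLZ} proposed a fixed-point method for observations of $u(\cdot,0)$, and \cite{ZTX} gave a mesh-free version of the method of \cite{RST}. For a single parabolic equation, final overdetermination is a classical subject \cite{Is,POV}. For the equation $\cM(b)=g$, the only earlier existence theorem that we know of is the short-time result in \cite[Section~4]{RST}.

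\subsection{The Hopf--Cole transform for quadratic MFGs}

We use the standard change of variables for quadratic MFGs; see \cite{Gu}. Take $\eps t$ as the new time variable, still written $t$, and put $\tau=\eps T$ and $Q=\bbT^d\times[0,\tau]$. Set $\phi=e^{-u/(2\eps)}$, $\psi=m/\phi$, $\phi_T=e^{-u_T/(2\eps)}$, and
\[
f=\frac{F-F(0)}{2\eps^2}\ge0,\qquad V=\frac{b+F(0)}{2\eps^2},\qquad
c=\frac{-g-\eps\Delta u_T+\frac12|\nabla u_T|^2}{2\eps^2}.
\]
Then \eqref{eq:MFG} becomes
\begin{equation}\label{eq:HC}
\begin{cases}
-\partial_t\phi-\Delta\phi+U\phi=0,&\phi(\tau)=\phi_T,\\
\partial_t\psi-\Delta\psi+U\psi=0,&\psi(0)=m_0/\phi(0),
\end{cases}
\end{equation}
with $U=V+f(m)$ and $m=\phi\psi$. For a given $U\in L^\infty(Q)$, the two linear equations can be solved in turn, and we write $\cS(U)=\phi\psi$. The properties of $\cS$ that we need are in Appendix~\ref{app}.

The forward problem is $m=\cS(V+f(m))$. We denote its solution by $m[V]$ and its terminal density by $\mu[V]=m[V](\cdot,\tau)$. The inverse problem becomes
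\begin{equation}\label{eq:N}
\cN(V):=V+f(\mu[V])=c.
\end{equation}
Below, $\|\cdot\|_s$ is the $L^s$ norm, and an integral with no indicated domain is over $\bbT^d$.

\section{A relative entropy approach to the inverse MFG problem}

We first explain why a direct estimate is insufficient, and then prove the inequality that replaces it.

\subsection{Direct use of parabolic estimates}

Let $\mu=\mu[V]$, where $V$ solves \eqref{eq:N}. The potential in \eqref{eq:HC} is then $U=c+f(m)-f(\mu)$. If we discard the nonnegative term $f(m)$, linear theory asks for a bound on $f(\mu)$ in $L^s$ with $s>d/2$. The only evident information is $\int\mu=1$. For $f(m)=m^\gamma$, this restricts the argument to $\gamma<2/d$, which excludes $\gamma=2$ even in one dimension. We therefore need to use the cancellation between $f(m)$ and $f(\mu)$.

\subsection{Proposed approach: comparison with a stationary state}

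Suppose that $f$ is unbounded and that $V\in L^\infty(\bbT^d)$ satisfies $V\le\Gamma$, where $\Gamma\ge0$. Put $\bar m=\max m_0\ge1$ and $\lambda=\Gamma+f(\bar m)$. Consider
\begin{equation}\label{eq:h}
-\Delta h+\big(V+f(h^2)\big)h=\lambda h\quad\text{in }\bbT^d.
\end{equation}
The constant $\sqrt{\bar m}$ is a subsolution. Any constant $H\ge\sqrt{\bar m}$ with $f(H^2)\ge\lambda+\|V\|_\infty$ is a supersolution. Monotone iteration gives a solution $h$, belonging to $W^2_s$ for all $s<\infty$, with
\begin{equation}\label{eq:hbounds}
1\le\bar m\le h^2\le H^2.
\end{equation}
Thus $h^2$ is a stationary density lying above $m_0$. Its mass is not prescribed.

The next lemma combines the general relative entropy of linear equations \cite{MMP} with the order structure of \eqref{eq:HC} observed by Gu\'eant \cite{Gu}.

\begin{lemma}\label{lem:entropy}
Let $(\phi,\psi)$ solve \eqref{eq:HC} with $U=V+f(\phi\psi)$, where $f$ is continuous and nondecreasing. Let $h\in W^2_r$ be a positive solution of \eqref{eq:h} with $h^2\ge m_0$. Define
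\[
p=e^{\lambda(t-\tau)}\frac h\phi,\qquad q=e^{\lambda(t-\tau)}\frac\psi h,\qquad P=\max\frac h{\phi_T}.
\]
Then, for every convex nondecreasing $B\in C^2(0,\infty)$,
\begin{equation}\label{eq:entropy}
\int h^2B(q(\tau))\le\int h^2B(p(\tau)).
\end{equation}
Moreover, $q\le P$ in $Q$.
\end{lemma}

\begin{proof}
Let $Lw=h^{-2}\dv(h^2\nabla w)$ and $\delta=f(m)-f(h^2)$. Equations \eqref{eq:HC} and \eqref{eq:h} give
\[
\partial_tq=Lq-\delta q,\qquad -\partial_t(1/p)=L(1/p)-\delta/p.
\]
The function $\tilde B(y)=B(1/y)$ is convex, since $\tilde B''(1/p)=p^4B''(p)+2p^3B'(p)$. For $Y(t)=\int h^2(B(q)-B(p))$, integration by parts yields
\begin{equation}\label{eq:Y}
-Y'=\int h^2\Big[B''(q)|\nabla q|^2+\tilde B''(1/p)|\nabla(1/p)|^2+\delta\,\big(qB'(q)-pB'(p)\big)\Big].
\end{equation}
We have $q/p=m/h^2$, and both $f$ and $y\mapsto yB'(y)$ are nondecreasing. Hence all three terms are nonnegative. At $t=0$ we have $q\le p$, so $Y(\tau)\le Y(0)\le0$. This is \eqref{eq:entropy}.

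Now take $B(y)=(y-P)_+^3$. Since $p(\tau)\le P$, we have $Y(\tau)\ge0$, and so $Y\equiv0$. The first two terms in \eqref{eq:Y} vanish, which means that $(q-P)_+$ and $(p-P)_+$ do not depend on $x$. As $Y=0$, they equal the same continuous function $\zeta(t)$, and $\zeta(\tau)=0$. On an interval where $\zeta>0$ we have $p=q=P+\zeta$. There $\delta=0$, and the equation for $q$ gives $\zeta'=0$. Therefore $\zeta\equiv0$.
\end{proof}

A first consequence is the well-posedness of the forward problem. Results of this kind are known \cite{Gu,CLLP}. We include a proof because our obstacles are only bounded. Write $f_n=\min(f,n)$, and let $m_n[V]$ and $\mu_n[V]$ refer to the forward problem with $f_n$ in place of $f$.

\begin{proposition}\label{prop:forward}
For every $V\in L^\infty(\bbT^d)$ the forward problem has a unique solution, and the following hold.
\begin{enumerate}
\item[(i)] For each $R$ there is $M_R$, uniform for $\tau\le1$, such that $\|V\|_\infty\le R$ implies $m[V]\le M_R$. For such $V$, we have $m_n[V]=m[V]$ whenever $n\ge f(M_R)$.
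\item[(ii)] The map $V\mapsto m[V]\in C(Q)$ is continuous and compact. If $F\in C^1(0,\infty)$, it is $C^1$ with compact derivative.
\end{enumerate}
\end{proposition}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:S}(iii) and the monotonicity of $f$. If $f$ is bounded, then by Lemma~\ref{lem:S}(i)--(ii) Schauder's theorem applies to $m\mapsto\cS(V+f(m))$ on the nonnegative functions in $C(Q)$. The same lemma gives $M_R$.

If $f$ is unbounded, construct $h$ with $\Gamma=R$ and with $H$ independent of $V$. For $n\ge f(H^2)$, this $h$ also solves \eqref{eq:h} with $f_n$ in place of $f$. For the solution with coupling $f_n$, Lemma~\ref{lem:entropy} gives $\psi\le e^{\lambda\tau}H^2/\min\phi_T$. The bound $U\ge-R$ gives $\phi\le e^{R\tau}\max\phi_T$. Thus $m_n[V]\le M_R$ with $M_R$ independent of $n$, and $m_n[V]$ solves the original problem for large $n$. Uniqueness for $f_n$ gives the rest of (i).

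Compactness follows from (i) and Lemma~\ref{lem:S}(i). Continuity follows from compactness and uniqueness. If $F\in C^1(0,\infty)$, the operator $\mathrm{Id}-\cS'(U)f'(m)$ on $C(Q)$ is injective by Lemma~\ref{lem:S}(iv). It is therefore invertible by the Fredholm alternative, and the implicit function theorem completes (ii).
\end{proof}

\section{Solvability of the inverse MFG problem}

Section~\ref{sec:main} states the main theorem and reduces it to two a priori estimates, which are proved in Sections~\ref{sec:a} and~\ref{sec:b}. Section~\ref{sec:number} counts the solutions.

\subsection{Global existence theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume {\rm($\cA$-i)}, {\rm($\cA$-ii)} and at least one of the following conditions:
\begin{enumerate}
\item[(a)] There is $\tilde F\in C^2([1,\infty))$ with $\tilde F'>0$ such that $F-\tilde F$ and $m\tilde F''/\tilde F'$ are bounded on $[1,\infty)$.
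\item[(b)] $d\le3$.
\end{enumerate}
Then for all $\eps,T>0$ and every $g\in L^\infty(\bbT^d)$ there is $b\in L^\infty(\bbT^d)$ with $\cM(b)=g$. The map $\cM$ is continuous and proper on $L^\infty(\bbT^d)$. For every $G$ there is $C$ such that
\begin{equation}\label{eq:apriori}
\|\cM(b)\|_\infty\le G\quad\Longrightarrow\quad\|b\|_\infty\le C.
\end{equation}
In case (a), $C$ is independent of $T$. In case (b), $C$ is independent of $m_0$ and depends on $T$ only through $\min(\eps T,1)$.
\end{theorem}

\noindent\emph{Remark.} Condition (a) holds for $\sigma m^\gamma$ with any $\sigma,\gamma>0$, for finite sums of such powers, for $\log(1+m)$, and for every bounded $F$ (take $\tilde F=-1/m$). In case (b) there is no growth condition, so every cost allowed in \cite{RST} is covered.

\medskip
\noindent\emph{Remark.} The least-squares problem of \cite[Section~3.1]{RST} therefore attains the value zero for this measurement, even when $F$, $\eps$, $u_T$ or $m_0$ is misspecified. A perfect fit is no evidence for the model. On the other hand, properness shows that if $g_j\to g$ in $L^\infty$, then exact fits to $g_j$ approach the compact set $\cM^{-1}(g)$ without any regularization.

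\medskip
The two a priori estimates are as follows. In both, $V\in L^\infty(\bbT^d)$, $\mu=\mu[V]$ and $\Gamma\ge0$.

\begin{proposition}\label{prop:a}
Assume (a), with $f$ unbounded. If $-\Gamma-f(\mu)\le V\le\Gamma$, then $\mu\le C$, where $C$ depends only on $\Gamma$, $d$, $f$, $\phi_T$ and $\bar m$.
\end{proposition}

\begin{proposition}\label{prop:b}
Assume $d\le3$. If $\|V+f(\mu)\|_\infty\le\Gamma$, then $\mu\le C$, where $C$ depends only on $\min(\tau,1)$ and on upper bounds for $\Gamma$, $f(1)$ and $\|\log\phi_T\|_{W^2_\infty}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|c\|_\infty\le\Gamma$. Define
\[
\cN_n(V)=V+f_n(\mu[V])\ \text{ in case (a)},\qquad
\cN_n(V)=V+f_n(\mu_n[V])\ \text{ in case (b)}.
\]
There is $R$, independent of $n$ and $c$, such that every solution of $\cN(V)=c$ or $\cN_n(V)=c$ has $\|V\|_\infty<R$. This is immediate if $f$ is bounded. Otherwise, in case (a) it follows from Proposition~\ref{prop:a}, because $0\le f_n\le f$. In case (b) it follows from Proposition~\ref{prop:b}, applied to $f$ and to $f_n$. This proves \eqref{eq:apriori} with the stated dependence.

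The map $\cN_n-\mathrm{Id}$ is continuous and compact, and its values have norm at most $n$. The linear homotopy to the identity shows that $\cN_n$ has Leray--Schauder degree one at $c$ on every ball about the origin of radius greater than $\Gamma+n$. By excision, the degree is also one on the ball $B_R$. For $n\ge f(M_R)$, we have $\cN_n=\cN$ on $\overline{B_R}$. Hence
\begin{equation}\label{eq:degree}
\deg(\cN,B_R,c)=1,
\end{equation}
and \eqref{eq:N} has a solution.

Finally, if $\cN(V_j)$ converges, then $V_j$ is bounded. A subsequence of $f(\mu[V_j])$ converges by compactness, and so does the corresponding subsequence of $V_j$. Thus $\cN$ is proper.
\end{proof}

\subsection{A priori estimate in every dimension}\label{sec:a}

The idea is to multiply \eqref{eq:h} by a weight for which the uncontrolled term $f(\mu)-f(h^2)$ is dominated by the entropy difference in \eqref{eq:entropy}.

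\begin{proof}[Proof of Proposition~\ref{prop:a}]
Take $h$ from \eqref{eq:h}--\eqref{eq:hbounds}, with $\lambda=\Gamma+f(\bar m)$. We will not use $H$, which depends on $\|V\|_\infty$. In this proof, $p$ and $q$ denote the values at time $\tau$:
\[
p=\frac h{\phi_T},\qquad q=\frac{\mu}{\phi_Th}=p\,\frac{\mu}{h^2}.
\]
The lower bound on $V$ gives
\begin{equation}\label{eq:sub}
-\frac{\Delta h}h\le\lambda+\Gamma+f(\mu)-f(h^2).
\end{equation}

\emph{Step 1: A pointwise inequality.} By (a), there are $\tilde f$ and $A>0$ such that $\tilde f'>0$, $|f-\tilde f|\le A$ and $\rho|\tilde f''(\rho)|\le A\tilde f'(\rho)$ for $\rho\ge1$. Put $\kappa(\rho)=\rho\tilde f'(\rho)$ and $a=A+1$. Then $|\kappa'|\le a\tilde f'=a\kappa/\rho$. It follows that, for $\rho\ge1$,
\begin{equation}\label{eq:kappa}
\kappa(\rho)\le C\rho^a,\qquad f(\rho)\le C\rho^a,\qquad\kappa(\rho)\le af(\rho)+C.
\end{equation}
Fix $s\ge2a$. Constants may depend on $s$ until Step 4. Since $\kappa(\rho)/\rho^s$ is nonincreasing, for all $\nu,\rho\ge1$ we have
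\begin{equation}\label{eq:tangent}
\tilde f(\nu)-\tilde f(\rho)=\int_1^{\nu/\rho}\kappa(y\rho)\frac{dy}y\le\frac{\kappa(\rho)}s\Big[\Big(\frac\nu\rho\Big)^s-1\Big].
\end{equation}
Let $K\ge1$ be a level to be chosen, and set
\[
E=\{\mu>K\},\qquad\Xi=\frac{\kappa(h^2)}s\Big[\Big(\frac\mu{h^2}\Big)^s-1\Big].
\]
On $E$, \eqref{eq:tangent} gives $f(\mu)-f(h^2)\le\Xi+2A$. On $E^c$ we use $f(\mu)\le f(K)$ together with $\Xi\ge-\kappa(h^2)/s\ge-\frac12f(h^2)-C$. Thus \eqref{eq:sub} implies
\begin{equation}\label{eq:pointwise}
-\frac{\Delta h}h\le\Xi+C+\mathbf 1_{E^c}\Big(f(K)-\frac12f(h^2)\Big),
\end{equation}
where $C$ does not depend on $K$.

\emph{Step 2: The weight.} Define $\chi=h^2p^s/\kappa(h^2)$. Lemma~\ref{lem:entropy} with $B(y)=y^s$ gives the cancellation
\begin{equation}\label{eq:cancel}
\int\chi\,\Xi=\frac1s\int h^2(q^s-p^s)\le0.
\end{equation}
Moreover,
\[
\nabla\log\chi=\omega\nabla\log h-s\nabla\log\phi_T,\qquad
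\omega=s+2-\frac{2h^2\kappa'(h^2)}{\kappa(h^2)}\in[2,2s+2].
\]
Integration by parts and Young's inequality give
\begin{align*}
-\int\chi\frac{\Delta h}h
&=\int\chi\big[(\omega-1)|\nabla\log h|^2-s\nabla\log h\cdot\nabla\log\phi_T\big]\\
&\ge\int\chi\Big[\frac12|\nabla\log h|^2-C\Big].
\end{align*}
The function $z=\sqrt\chi$ satisfies $|\nabla z|^2\le C\chi(1+|\nabla\log h|^2)$. Multiplying \eqref{eq:pointwise} by $\chi$, integrating, and using \eqref{eq:cancel}, we obtain
\begin{equation}\label{eq:z}
c_1\|z\|_{H^1}^2\le C_1\int_Ez^2+\int_{E^c}z^2\Big(C_1+f(K)-\frac12f(h^2)\Big),
\end{equation}
with $c_1,C_1>0$ independent of $K$.

\emph{Step 3: Use of the unit mass.} Since $\int\mu=1$, we have $|E|\le1/K$. H\"older's inequality and the embedding $H^1\subset L^{2+2/d}$ give
\[
\int_Ez^2\le CK^{-1/(d+1)}\|z\|_{H^1}^2.
\]
Fix $K$ so large that the first term on the right of \eqref{eq:z} is at most half of the left side. As $f$ is unbounded, there is a constant $H_1\ge1$ with $f(H_1^2)\ge2C_1+2f(K)$. The last integrand in \eqref{eq:z} is nonpositive where $h\ge H_1$. It is bounded by a constant where $1\le h\le H_1$. Therefore $\int\chi\le C$.

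\emph{Step 4: Conclusion.} By \eqref{eq:kappa}, $h^{s+2-2a}\le C\chi$. Since $s\ge2a$ was arbitrary, $h$ is bounded in every $L^s$ with $s<\infty$. By \eqref{eq:entropy} and $h\ge1$, so is $q$. The same then holds for $\mu=\phi_Thq$, and for $f(\mu)$ and $f(h^2)$ by \eqref{eq:kappa}.

As $|V|\le\Gamma+f(\mu)$, equation \eqref{eq:h} bounds $\Delta h$ in $L^{d+1}$. Elliptic regularity gives $h\le C$. Finally, $q\le P$ gives $\mu\le\phi_ThP\le C$. No constant involves $\tau$.
\end{proof}

\subsection{A priori estimate for arbitrary costs}\label{sec:b}

Without (a), the weight $\chi$ is unavailable. We instead bound the kinetic energy near the terminal time, and convert that bound into a second-order estimate for $\mu$. The proof uses three familiar tools: conservation of energy (see \cite{CG}), the Fisher information form of the action \cite{CGP}, and the Lasry--Lions argument applied to time derivatives, which is related to the regularity method of \cite{GM}.

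\begin{proof}[Proof of Proposition~\ref{prop:b}]
\emph{Step 1: Reduction to smooth data.} Replacing $f$ by $f_n$ for a large $n$, we may assume that $f$ is bounded. Mollify $V$, $\log\phi_T$ and $m_0$. Also mollify $f$, extended by zero, with a one-sided kernel, so that $f(0)=0$ is preserved. The corresponding solutions are smooth by Schauder bootstrapping. They are bounded in $W^{2,1}_r(Q)$ by Lemma~\ref{lem:S}(i), so by uniqueness they converge uniformly to the original solution.

The mollifications of the continuous function $f(\mu)$ also converge uniformly. Hence the hypothesis holds for the approximations with $\Gamma+o(1)$ in place of $\Gamma$. We may thus assume that everything is smooth. Put $c=V+f(\mu)$.

\emph{Step 2: Energy and action.} For a positive probability density $\rho$, define
\begin{gather*}
I(\rho)=\int|\nabla\sqrt\rho|^2,\qquad D(\rho,\mu)=\int_\mu^\rho\big(f(y)-f(\mu)\big)\,dy\ge0,\\
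\cW(\rho)=I(\rho)+\int\big(c\rho+D(\rho,\mu)\big).
\end{gather*}
The functional $\cW$ is convex. With $\vartheta=\frac12\log(\phi/\psi)$, system \eqref{eq:HC} reads
\begin{equation}\label{eq:hydro}
\partial_tm+2\dv(m\nabla\vartheta)=0,\qquad
\partial_t\vartheta+|\nabla\vartheta|^2=U-\frac{\Delta\sqrt m}{\sqrt m}=\cW'(m).
\end{equation}
Let $\cK(t)=\int m|\nabla\vartheta|^2$. Both $\cK$ and $\cW(m)$ have time derivative $\int(\partial_t\vartheta+|\nabla\vartheta|^2)\partial_tm$. Evaluating their difference at $\tau$, we find
\begin{equation}\label{eq:energy}
\cW(m(t))-\cK(t)=\int\big(\nabla\phi_T\cdot\nabla\psi(\tau)+c\mu\big)=\int\mu\Big(c-\frac{\Delta\phi_T}{\phi_T}\Big)\ge-C.
\end{equation}

Next, let $\partial_t\rho+\dv j=0$. The convexity of $\cW$ and the inequality $|j|^2/(4\rho)\ge j\cdot\nabla\vartheta-\rho|\nabla\vartheta|^2$ give
\[
\int\frac{|j|^2}{4\rho}+\cW(\rho)\ge\frac d{dt}\int\vartheta\rho+\cW(m)-\int m\,\cW'(m).
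\]
Equality holds for $(\rho,j)=(m,2m\nabla\vartheta)$. Call the time integral of the left side the action. Then $m$ minimizes the action on $[t,\tau]$ among paths from $m(t)$ to $\mu$.

\emph{Step 3: A competitor.} Set $\sigma=\frac14\min(\tau,1)$ and
\[
\cR(t)=1+I(\mu)+I(m(t))+\int D(m(t),\mu).
\]
Fix $t\in[\tau-4\sigma,\tau-2\sigma]$, and let $\nu=\min(m(t),\mu)$. By continuity, there is $\eta\in(0,1]$ for which $\rho_*=\max(\nu,\eta)$ has mass one. Then $1-\int\nu\le\eta$. Since $\rho_*$, $m(t)$ and $\mu$ all lie above $\nu$,
\[
\|\rho_*-m(t)\|_1\le2\eta,\qquad\|\rho_*-\mu\|_1\le2\eta.
\]
Where $\rho_*\le\mu$ we have $D(\rho_*,\mu)\le D(m(t),\mu)$. Elsewhere $\rho_*=\eta\le1$, so $D(\rho_*,\mu)\le f(1)$. Also $I(\rho_*)\le I(m(t))+I(\mu)$. Thus $\cW\le C\cR(t)$ at each of $m(t)$, $\rho_*$ and $\mu$. These three densities have $L^3$ norm at most $C\cR(t)$, because $H^1\subset L^6$ for $d\le3$.

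Let $\rho_0$ be either $m(t)$ or $\mu$, and put $\xi=\rho_*-\rho_0$. The dual embedding and interpolation give
\[
\|\nabla\Delta^{-1}\xi\|_2^2\le C\|\xi\|_{6/5}^2\le C\|\xi\|_1^{3/2}\|\xi\|_3^{1/2}\le C\eta\,\cR(t)^{1/2}.
\]
Join $\rho_0$ to $\rho_*$ in time $\ell=\sigma\cR(t)^{-1/4}$ by
\[
\rho=\rho_0+\theta^2\xi,\qquad j=-\frac{2\theta}\ell\nabla\Delta^{-1}\xi,
\]
where $\theta$ increases linearly from $0$ to $1$. Since $\rho\ge\theta^2\eta$ and $\cW$ is convex, the action of this path is at most
\[
C\big(\cR(t)^{1/2}/\ell+\cR(t)\ell\big)\le C\cR(t)^{3/4}.
\]
The reversed path has the same action. Our competitor goes from $m(t)$ to $\rho_*$, then to $\mu$, and then rests at $\mu$ until time $\tau$. Since $\cW(\mu)\le I(\mu)+\Gamma$ and $\tau-t\le1$, minimality gives
\[
y(t):=\int_t^\tau\cR(t')\,dt'\le C_2\cR(t)^{3/4}+2I(\mu).
\]

If $y(\tau-2\sigma)>4I(\mu)$, then $y\le2C_2(-y')^{3/4}$ throughout $[\tau-4\sigma,\tau-2\sigma]$. In that case $(y^{-1/3})'\ge\frac13(2C_2)^{-4/3}$ on this interval, and so $y(\tau-2\sigma)\le C$. By \eqref{eq:energy}, $\cK\le C\cR$. In either case, therefore,
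\begin{equation}\label{eq:K}
\int_{\tau-2\sigma}^\tau\cK\,dt\le C\big(1+I(\mu)\big).
\end{equation}

\emph{Step 4: Time derivatives.} Put $\alpha=\partial_t\log\phi$ and $\beta=-\partial_t\log\psi$, so that $\partial_tm=m(\alpha-\beta)$. As $V$ does not depend on time, differentiating \eqref{eq:HC} gives
\[
\partial_t\alpha+\Delta\alpha+2\nabla\log\phi\cdot\nabla\alpha
=f'(m)\partial_tm
=\partial_t\beta-\Delta\beta-2\nabla\log\psi\cdot\nabla\beta.
\]
We also have
\[
\partial_tm=\Delta m-2\dv(m\nabla\log\phi)=-\Delta m+2\dv(m\nabla\log\psi).
\]
Consequently $J(t)=\int m(\beta^2-\alpha^2)$ satisfies
\[
-J'=2\int m\big(|\nabla\alpha|^2+|\nabla\beta|^2\big)+2\int f'(m)(\partial_tm)^2\ge0.
\]
On the other hand, \eqref{eq:hydro} gives
\[
J=-\int(\alpha+\beta)\partial_tm=-2\int m\nabla\vartheta\cdot\nabla(\alpha+\beta).
\]
By the Cauchy--Schwarz inequality, $J^2\le-4\cK J'$. If $J(\tau)>0$, then $J$ and $\cK$ are positive on $[0,\tau]$, and
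\[
\frac1{J(\tau)}\ge\int_{\tau-2\sigma}^\tau\frac{dt}{4\cK}\ge\sigma^2\Big(\int_{\tau-2\sigma}^\tau\cK\,dt\Big)^{-1}.
\]
Whatever the sign of $J(\tau)$, \eqref{eq:K} now gives $J(\tau)\le C(1+I(\mu))$.

\emph{Step 5: Conclusion.} Let $\Psi=\psi(\tau)=\mu/\phi_T$. The function $\alpha(\tau)=c-\Delta\phi_T/\phi_T$ is bounded, and $\beta(\tau)=c-\Delta\Psi/\Psi$. Hence Step 4 gives
\begin{equation}\label{eq:second}
N:=\int\frac{(\Delta\Psi)^2}\Psi\le C\Big(1+\int\frac{|\nabla\Psi|^2}\Psi\Big).
\end{equation}
Put $M=\|\Psi\|_\infty$. We have $\|\Psi\|_1\le C$ and $\|\Delta\Psi\|_2^2\le MN$. For $d\le3$, the Gagliardo--Nirenberg inequality gives $M\le C(1+(MN)^{d/(d+4)})$. Thus $M\le C(1+N)^{d/4}$. Finally,
\[
\int\frac{|\nabla\Psi|^2}\Psi=-\int\Delta\Psi\log\Psi\le N^{1/2}\Big(\int\Psi\log^2\Psi\Big)^{1/2}\le CN^{1/2}\log(2+M).
\]
Substitution in \eqref{eq:second} yields $N\le C(1+N^{1/2}\log(2+N))$. This bounds $N$, and therefore $M$ and $\mu$.
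\end{proof}

\subsection{Number of solutions}\label{sec:number}

The estimate \eqref{eq:apriori} applies to all solutions, so it also allows us to count them.

\begin{theorem}\label{thm:number}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Let $F\in C^1(0,\infty)$ and $T>0$. For all $g$ in an open dense subset of $L^\infty(\bbT^d)$, the number of solutions of $\cM(b)=g$ is finite and odd.
\item[(ii)] In case (a), for every $G$ there is $T_0>0$ with the following property. If $T\le T_0$ and $\|\cM(b_i)\|_\infty\le G$ for $i=1,2$, then
\[
\|b_1-b_2\|_\infty\le2\|\cM(b_1)-\cM(b_2)\|_\infty.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Remark.} Part (ii) assumes no bound on $b_1$ or $b_2$. The convergence theorem of \cite{RST} leaves open whether the limit of the iteration is the only solution. In case (a), part (ii) shows that it is, once $T$ is below a threshold that depends only on known quantities.

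\begin{proof}[Proof of Theorem~\ref{thm:number}]
(i) By Proposition~\ref{prop:forward} and Theorem~\ref{thm:main}, $\cN$ is a proper $C^1$ Fredholm map of index zero. The regular values of any such map between Banach spaces form an open dense set. This is the Sard--Smale theorem \cite{Sm}, which needs no separability assumption for proper maps \cite{Qu}. The preimage of a regular value is compact and discrete, hence finite. Each of its points has index $\pm1$, and the indices sum to one by \eqref{eq:degree}. Their number is therefore odd.

(ii) Let $\tau\le1$, and let $V_i,c_i,m_i,U_i$ correspond to $b_i$. By \eqref{eq:apriori} and Proposition~\ref{prop:forward}(i), $\|U_i\|_\infty$ is bounded independently of $\tau$. By Lemma~\ref{lem:S}(i), the values of $\log m_i$ lie in a fixed compact interval. Let $\Lambda$ be a Lipschitz constant of $y\mapsto f(e^y)$ on that interval, and put $X=\|f(m_1)-f(m_2)\|_{L^\infty(Q)}$. Since $U_i=c_i+f(m_i)-f(m_i(\tau))$, Lemma~\ref{lem:S}(ii) gives
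\[
X\le2\tau\Lambda\big(\|c_1-c_2\|_\infty+2X\big).
\]
If $6\tau\Lambda\le1$, then $X\le\|c_1-c_2\|_\infty$. Hence $\|V_1-V_2\|_\infty\le2\|c_1-c_2\|_\infty$, which is the claim.
\end{proof}

\section{An example without diffusion}

Take $u_T=0$, $F(m)=m^2$ and a smooth $m_0$. Let $g$ be smooth and nonconstant, but equal to a constant $g_0$ on a nonempty open set $O$. For every $\eps>0$, Theorem~\ref{thm:main} gives a solution $(b,u,m)$ with $m>0$. It is smooth, by Schauder bootstrapping in \eqref{eq:HC} and \eqref{eq:N}.

For $\eps=0$ there is no smooth solution with $m>0$, whatever $T$ is. To see this, we use Lions's observation that first-order MFGs are elliptic in space and time; see \cite{Mu}. Suppose that such a solution exists, and put $w=\partial_tu$. Differentiating \eqref{eq:MFG} in time gives
\[
F'(m)\partial_tm=-\partial_tw+\nabla u\cdot\nabla w,\qquad
\partial_t^2m=\dv(\partial_tm\,\nabla u+m\nabla w).
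\]
Substituting the first identity into the second gives a linear homogeneous equation for $w$, with smooth coefficients and no zeroth-order term. It is elliptic, since its principal symbol is, up to sign,
\[
\frac{(\xi_0-\nabla u\cdot\xi)^2}{F'(m)}+m|\xi|^2.
\]
At $t=T$ we have $\nabla u=0$, hence $\partial_tm=0$ and $\partial_tw=0$. Thus $w-g_0$ has zero Cauchy data on $O\times\{T\}$. A solution of a second-order elliptic equation with smooth real coefficients on a connected domain vanishes if its Cauchy data vanish on an open part of the boundary \cite[Section~17.2]{Ho}. So $w\equiv g_0$, which contradicts the choice of $g$.

\section{Conclusion and discussions}

Under either condition of Theorem~\ref{thm:main}, the measurement $\partial_tu(\cdot,T)$ cannot refute a quadratic MFG with diffusion. Every bounded function is attained on every horizon, and the obstacles that attain it form a compact set. Both proofs of the a priori bound rely on the monotonicity of $F$, which plays no role in the short-time argument of \cite{RST}.

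Several questions are not settled here. For $d\ge4$, we do not cover costs outside condition (a), such as $F(m)=e^m$. Both estimates use the Hopf--Cole transform, and so require a quadratic Hamiltonian. For long horizons, we prove neither uniqueness nor convergence of policy iteration. Finally, the other measurement in \cite{RST}, namely $u(\cdot,0)$, gives no explicit upper bound on $b$, so our arguments do not apply to it.

\appendix
\section{Linear parabolic estimates}\label{app}

We use the following standard facts for $r>d+2$ \cite{LSU,CGM}. The space $W^{2,1}_r(Q)$ is a Banach algebra. It embeds compactly in the space of continuous functions with continuous spatial gradient. For $U\in L^\infty(Q)$, the map
\[
w\mapsto\big(\partial_tw-\Delta w+Uw,\ w(0)\big)
\]
is an isomorphism from $W^{2,1}_r(Q)$ onto $L^r(Q)\times W^{2-2/r}_r(\bbT^d)$. Its inverse is bounded in terms of $\|U\|_\infty$, $\tau$, $r$ and $d$, and the comparison principle holds.

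\begin{lemma}\label{lem:S}
The map $\cS:L^\infty(Q)\to C(Q)$ has the following properties.
\begin{enumerate}
\item[(i)] The function $m=\cS(U)$ is a positive probability density at each time, and
\[
\|\log m\|_\infty\le\|\log m_0\|_\infty+2\|\log\phi_T\|_\infty+2\tau\|U\|_\infty.
\]
The $W^{2,1}_r$ norms of $\phi$ and $\psi$ are bounded in terms of $\|U\|_\infty$, $\tau$, $r$, $d$ and the $W^2_r$ norms of $\log\phi_T$ and $\log m_0$. In particular, $\cS$ is compact.
\item[(ii)] $\|\log\cS(U_1)-\log\cS(U_2)\|_\infty\le2\tau\|U_1-U_2\|_\infty$.
\item[(iii)] $\int_Q(U_1-U_2)(\cS(U_1)-\cS(U_2))\le0$, with equality only if $\cS(U_1)=\cS(U_2)$.
\item[(iv)] $\cS$ is $C^1$ with compact derivative. Moreover, $\int_QW\,\cS'(U)W\le0$, with equality only if $\cS'(U)W=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds in (i) follow from the facts above, applied first to $\phi$ and then to $\psi$. Mass is conserved because
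\begin{equation}\label{eq:FP}
\partial_tm=\Delta m-2\dv(m\nabla\log\phi).
\end{equation}
The comparison principle also gives
\[
|\log(\phi_1/\phi_2)|\le(\tau-t)\|U_1-U_2\|_\infty,\qquad
|\log(\psi_1/\psi_2)|\le(\tau+t)\|U_1-U_2\|_\infty,
\]
and their sum is (ii).

For (iii), put $w=\log(\phi_1/\phi_2)$. Integrating $\frac d{dt}\int w(m_1-m_2)$ in time gives the Lasry--Lions identity \cite{LL}
\[
\int_Q(U_1-U_2)(m_1-m_2)=-\int_Q(m_1+m_2)|\nabla w|^2.
\]
If $\nabla w=0$, both densities solve the same equation \eqref{eq:FP}, so they coincide.

For (iv), inversion of isomorphisms and inversion in a Banach algebra are smooth operations. Hence $\cS$ is smooth with values in $W^{2,1}_r(Q)$. Let $\dot m$ and $w$ be the derivatives of $m$ and $\log\phi$ in the direction $W$. They satisfy
\begin{align*}
&\partial_tw+\Delta w+2\nabla\log\phi\cdot\nabla w=W,&&w(\tau)=0,\\
&\partial_t\dot m=\Delta\dot m-2\dv(\dot m\nabla\log\phi+m\nabla w),&&\dot m(0)=0.
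\end{align*}
Therefore $\int_QW\dot m=-2\int_Qm|\nabla w|^2$, and $\nabla w=0$ forces $\dot m=0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta, \emph{Long time average of mean field games}, Netw. Heterog. Media, 7 (2012), pp.~279--301.

\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, \emph{On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint}, J. Optim. Theory Appl., 169 (2016), pp.~671--691.

\bibitem{CG} M. Cirant and D. Ghilli, \emph{Existence and non-existence for time-dependent mean field games with strong aggregation}, arXiv:2011.00798.

\bibitem{CGM} M. Cirant, R. Gianni, and P. Mannucci, \emph{Short-time existence for a general backward--forward parabolic system arising from mean-field games}, Dyn. Games Appl., 10 (2020), pp.~100--119.

\bibitem{DLOY} L. Ding, W. Li, S. Osher, and W. Yin, \emph{A mean field game inverse problem}, J. Sci. Comput., 92 (2022).

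\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, \emph{Sobolev regularity for first order mean field games}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 35 (2018), pp.~1557--1576.

\bibitem{Gu} O. Gu\'eant, \emph{Mean field games equations with quadratic Hamiltonian: a specific approach}, Math. Models Methods Appl. Sci., 22 (2012); arXiv:1106.3269.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{ILY} O. Imanuvilov, H. Liu, and M. Yamamoto, \emph{Lipschitz stability for determination of states and inverse source problem for the mean field game equations}, arXiv:2304.06673.

\bibitem{Is} V. Isakov, \emph{Inverse parabolic problems with the final overdetermination}, Comm. Pure Appl. Math., 44 (1991), pp.~185--209.

\bibitem{KLL} M. V. Klibanov, J. Li, and H. Liu, \emph{An inverse problem with the final overdetermination for the mean field games system}, arXiv:2305.01065.

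\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{LMZ} H. Liu, C. Mou, and S. Zhang, \emph{Inverse problems for mean field games}, Inverse Problems, 39 (2023), 085003.

\bibitem{MMP} P. Michel, S. Mischler, and B. Perthame, \emph{General relative entropy inequality: an illustration on growth models}, J. Math. Pures Appl., 84 (2005), pp.~1235--1260.

\bibitem{Mu} S. Mu\~noz, \emph{Classical and weak solutions to local first-order mean field games through elliptic regularity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 39 (2022), pp.~1--39.

\bibitem{POV} A. I. Prilepko, D. G. Orlovsky, and I. A. Vasin, \emph{Methods for Solving Inverse Problems in Mathematical Physics}, Marcel Dekker, 2000.

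\bibitem{Qu} F. Quinn, \emph{Transversal approximation on Banach manifolds}, in Global Analysis, Proc. Sympos. Pure Math. 15, AMS, 1970, pp.~213--222.

\bibitem{RST} K. Ren, N. Soedjak, and S. Tong, \emph{A policy iteration method for inverse mean field games}, arXiv:2409.06184.

\bibitem{Sm} S. Smale, \emph{An infinite dimensional version of Sard's theorem}, Amer. J. Math., 87 (1965), pp.~861--866.

\bibitem{YLZ} J. Yu, J.-G. Liu, and H. Zhao, \emph{Equilibrium correction iteration for a class of mean-field game inverse problems}, preprint, 2025.

\bibitem{ZTX} X. Zhang, S. Tong, and X. Xu, \emph{Random feature policy iteration for inverse mean field games with complex geometry and high dimensions}, arXiv:2611.14883.
\end{thebibliography}

\end{document}
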